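\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\pen}{\mathrm{pen}}

\title{Trimming twice the error: minimax oracle inequalities\\ with fast rates for trimmed classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle inequality of Agull\'o Antol\'in, del Barrio and Loubes for trimmed classification has a penalty of order $\sqrt{V\ln n/n}$ for a model of VC dimension $V$, and its trimming depends on the labels to be predicted. We construct a classifier and a trimming that depends only on the covariates. If a fraction $\alpha\le1/2$ may be trimmed, the classifier competes on the trimmed distribution with each model of error $r$ at the rate
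\[
\Big(1-\frac{\alpha}{2r}\Big)_+\sqrt{\frac{rV}{n}}+\frac Vn\ln\Big(e+\frac{nr}{V}\Big).
\]
No assumption is made on the distribution. We prove that this rate is minimax up to a universal constant. The term of order $n^{-1/2}$ therefore disappears exactly when the trimming level reaches twice the error.
\end{abstract}

\section{Introduction}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$ on $\{0,1\}\times\mathbb R^p$. The error of a classifier $g:\mathbb R^p\to\{0,1\}$ is $R(g)=P(g(X)\ne Y)$, and the error of a class $\G$ is $R(\G)=\inf_{g\in\G}R(g)$. If $\G$ has Vapnik--Chervonenkis (VC) dimension $V$, the smallest excess error that can be guaranteed has order $\sqrt{R(\G)V/n}+V/n$. The lower bound is classical \cite{DGL}, and the upper bound was proved recently by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. The square root comes from points whose labels are close to pure noise. It is usually removed by assuming that such points are rare and that $\G$ contains the Bayes rule \cite{MN}.

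An alternative is to set the difficult points aside. In Chow's model \cite{Chow} the statistician may decline to classify, at a fixed price. Bousquet and Zhivotovskiy \cite{BZ} showed that any fixed price below $1/2$ gives the rate $V\ln(n/V)/n$ for every $P$. An online version appears in \cite{NZ}, and the realizable case is studied in \cite{Jiang}. In these results the competitor must classify the rejected points too, so they do not show that the rule is nearly the best one on the points that it keeps. That requirement was studied by El-Yaniv and Wiener \cite{EW} and by Gelbhart and El-Yaniv \cite{GE}. They match the minimizer of $R$ exactly on the retained points, but their bounds on the rejected mass involve the disagreement coefficient and can be vacuous for a VC class.

Trimming expresses the same idea through distributions: $P$ is replaced by a probability whose density with respect to $P$ is at most $1/(1-\alpha)$. Agull\'o Antol\'in, del Barrio and Loubes \cite{ABL} define $R_\alpha(\G)$ as the smallest error of $\G$ under such a probability. Given models $\G_m$ with dimensions $V_m$ and weights $x_m$, their main result, Theorem 3.2, selects a level $\hat\alpha$ and a model $\hat m$ for which, up to the constant $C$,
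\begin{equation}\label{old}
E\,R_{\hat\alpha}(\G_{\hat m})\le\inf_{\alpha\le\am,\,m}\Big\{R_\alpha(\G_m)+\frac C{1-\alpha}\sqrt{\frac{V_m\ln(n+1)+x_m}{n}}\Big\}.
\end{equation}
Here the penalty does not benefit from trimming. Moreover, the optimal trimming deletes misclassified pairs $(Y,X)$, so one cannot tell whether a new unlabelled point is covered by the guarantee.

In this paper we learn the trimming itself, as a function of $X$, and compare the classifier with all the models on the resulting distribution. The selected level is at most about twice the best available error. The penalty of a model falls to $V\ln(e+nR(\G)/V)/n$ as soon as $\am\ge2R(\G)$, equality included, with no margin condition and no disagreement coefficient. A matching lower bound identifies the minimax rate at every level up to $1/2$. The bound of \cite{MQZ}, which we use as an ingredient, is the case $\am=0$. A variant of our procedure recovers \eqref{old} with a penalty of the new form.

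Section \ref{s2} introduces trimming on the covariates and treats finitely many competitors. Section \ref{s3} states the oracle inequality and the lower bound, and applies them to linear classifiers. Section \ref{s4} discusses what remains open. All proofs are in the Appendix.

\section{Partial classification with trimming on the covariates}\label{s2}

We write $\ell_g=I_{(g(X)\ne Y)}$, and $Pu$ for the mean of a function $u$ of a new observation, the sample being fixed. The letters $C,c$ denote positive universal constants that may change from line to line. We adopt the conventions of \cite{MQZ} on measurability and on the attainment of minimal errors.

For $\alpha\in[0,1)$ let $\mathcal R_\alpha(P)$ be the set of probabilities $Q\le P/(1-\alpha)$. By \cite[Proposition 2.1]{ABL},
\begin{equation}\label{Ra}
R_\alpha(g):=\inf_{Q\in\mathcal R_\alpha(P)}Q(g(X)\ne Y)=\frac{(R(g)-\alpha)_+}{1-\alpha},
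\end{equation}
and the same formula holds for $R_\alpha(\G)=\inf_{g\in\G}R_\alpha(g)$. We single out the trimmings that can be carried out before the label is seen.

\begin{definition}
A \emph{trimming function} is a map $w:\mathbb R^p\to[0,1]$. Its \emph{level} is $\tau(w)=1-Pw$. When $\tau(w)<1$, the errors of a classifier and of a class after trimming are
\[
R^w(g)=\frac{P(w\ell_g)}{Pw},\qquad R^w(\G)=\inf_{g\in\G}R^w(g).
\]
\end{definition}

If each point $x$ is kept with probability $w(x)$, the retained observations have law $wP/Pw\in\mathcal R_{\tau(w)}(P)$, and $R^w$ is the ordinary error under this law.

The quantity $R_\alpha(\G)$ is not a possible target for $R^w(g)$. Suppose that $Y$ is obtained from a member of $\G$ by flipping its value with probability $r\in(0,1/2)$, independently of $X$. Then $R^w(g)\ge r$ for all $g$ and $w$, whereas $R_r(\G)=0$. We therefore compare $R^w(g)$ with $R^w(\G)$, so that every competitor benefits from the same trimming. The next observation explains the role of the level $2R(g)$.

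\begin{proposition}\label{ideal}
For a classifier $g$, set $w_g(x)=\big(2P(g(X)=Y\mid X=x)-1\big)_+$. Then $\tau(w_g)\le2R(g)$ and, for every classifier $f$,
\[
P\big(w_g(\ell_f-\ell_g)\big)=P\big(w_g^2(\ell_f-\ell_g)^2\big).
\]
\end{proposition}

After this trimming $g$ is a Bayes rule, and the mean of each excess loss equals its second moment. This is the property behind fast rates. Weighting by the margin has been used for a similar purpose in \cite{Zhang}.

Without assumptions, $w_g$ cannot be estimated at any uniform rate. The following result shows that its effect on finitely many competitors can nevertheless be reproduced. A \emph{weighted list} is a finite family $\Hc$ of classifiers with weights $\pi(h)>0$ of total at most one.

\begin{proposition}\label{finite}
Let a classifier $g$, a weighted list $(\Hc,\pi)$, and numbers $z\ge3$ and $\rho\ge\max\{R(g),z/N\}$ be given. From $N$ observations one can compute a trimming function $\bar w$ such that, with probability at least $1-e^{-z}$,
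\begin{align}
\tau(\bar w)&\le2\rho+66\sqrt{\rho z/N},\label{f1}\\
P\big(\bar w(\ell_g-\ell_h)\big)&\le\frac{4\ln(1/\pi(h))+4z}{N}\quad\text{for all }h\in\Hc,\label{f2}\\
P(\bar w\ell_g)&\le R(g)\,P\bar w+(\rho-R(g))^2+25z/N.\label{f3}
\end{align}
\end{proposition}

The construction uses defensive forecasting \cite{VTS,CKZV} to obtain forecasts that pass a finite family of tests, in the spirit of multicalibration \cite{HKRR}. The factor $2$ is also the optimal density constant in the hard-core lemma \cite{Hol}, whose link with multicalibration is developed in \cite{CDV}.

\section{Optimal trimming and model selection}\label{s3}

\subsection{Main results}

Let $\{\G_m\}$ be a countable family of classes with VC dimensions $1\le V_m<\infty$, and let $x_m\ge0$ satisfy $\sum_me^{-x_m}\le1$. A sum $\Sigma>1$ is accommodated by adding $\ln\Sigma$ to each weight. Fix $\delta\in(0,1)$ and put
\[
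R_m=R(\G_m),\qquad\eps_*=\frac{\ln(e/\delta)}n,\qquad\eps_m=\frac{V_m+x_m+\ln(1/\delta)}n,
\]
\[
\Delta_m(r)=\eps_m+\frac{V_m}n\ln\Big(1+\frac{nr}{V_m}\Big).
\]
Our procedures use the models, the weights, $\delta$ and some independent coin tosses, and nothing about $P$ beyond the sample. We begin with a classifier that is given in advance and may be arbitrary.

\begin{theorem}\label{fixed}
For any classifier $g$, one can compute from the sample a trimming function $\bar w$ and a number $U>0$ such that, with probability at least $1-\delta$,
\begin{gather}
\max\{\tau(\bar w),2R(g)\}\le U\le2R(g)+C\big(\sqrt{R(g)\eps_*}+\eps_*\big),\label{t1}\\
P\big(\bar w(\ell_g-\ell_f)\big)\le C\Delta_m(R(g))\quad\text{for all $m$ and all }f\in\G_m,\label{t2}\\
P(\bar w\ell_g)\le R(g)\,P\bar w+C\eps_*.\label{t3}
\end{gather}
\end{theorem}

The bound \eqref{t2} is uniform in $f$, so the competitor may be chosen after the trimming is known. We now learn the classifier as well and impose a maximal level. Define
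\[
\pen(\alpha,\G_m)=\frac C{1-\alpha}\Big[\Big(1-\frac\alpha{2R_m}\Big)_+\sqrt{R_m\eps_m}+\Delta_m(R_m)\Big],
\]
where the first term in brackets is zero if $R_m=0$.

\begin{theorem}\label{main}
For any $\am\in[0,1)$, one can compute from the sample a classifier $\hat g$, a trimming function $\hat w$ and a level $\hat\alpha\le\am$ such that, for every $P$, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
R^{\hat w}(\hat g)\le\inf_m\big\{R^{\hat w}(\G_m)+\pen(\am,\G_m)\big\}.
\end{equation}
On the same event,
\begin{align}
\tau(\hat w)\le\hat\alpha&\le\inf_m\big\{2R_m+C(\sqrt{R_m\eps_m}+\eps_m)\big\},\label{level}\\
R^{\hat w}(\hat g)&\le R(\hat g)+\frac{C\eps_*}{1-\am},\label{harm}\\
R_{\hat\alpha}(\hat g)&\le\inf_{\alpha\le\am,\,m}\big\{R_\alpha(\G_m)+\pen(\alpha,\G_m)\big\}.\label{new}
\end{align}
\end{theorem}

Inequality \eqref{oracle} is the main assertion. Every model with $R_m\le\am/2$ enters it with a penalty of order at most $\ln n/n$. By \eqref{level}, a generous $\am$ does not cause excessive trimming. By \eqref{harm}, the comparison is not won by making the problem harder, since trimming raises the error of $\hat g$ by at most $O(1/n)$. Inequality \eqref{new} shows that the same penalty is valid for the criterion of \cite{ABL}. Unlike \eqref{oracle}, it follows quickly from \cite{MQZ} and hold-out selection.

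The classifier $\hat g$ need not belong to a model. One can insist that it does, at the cost of a logarithm.

\begin{corollary}\label{proper}
Replace $\eps_m$ by $(V_m\ln(n+1)+x_m+\ln(1/\delta))/n$. Then Theorem \ref{main} holds for a procedure that also selects an index $\hat m$ with $\hat g\in\G_{\hat m}$. In particular, \eqref{oracle} and \eqref{new} bound $R^{\hat w}(\G_{\hat m})$ and $R_{\hat\alpha}(\G_{\hat m})$, respectively.
\end{corollary}

Errors are at most one, so the choice $\delta=1/(n+1)$ recovers \eqref{old}. Our last result shows that neither term of the penalty in \eqref{oracle} can be reduced.

\begin{theorem}\label{lower}
Let $1\le V\le n$ and $r,\alpha\in[0,1/2]$. There is a class $\G$ of VC dimension $V$ with the following property. For every possibly randomized procedure $(\hat g,\hat w)$ there is a distribution with $R(\G)\le r$ under which, with probability at least $1/4$, either $\tau(\hat w)>\alpha$ or
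\begin{equation}\label{rate}
R^{\hat w}(\hat g)-R^{\hat w}(\G)\ge c\Big[\Big(1-\frac\alpha{2r}\Big)_+\sqrt{\frac{rV}n}+\frac Vn\ln\Big(e+\frac{nr}V\Big)\Big].
\end{equation}
\end{theorem}

The bracket is nondecreasing in $r$. Hence Theorem \ref{main}, with one model and any fixed $\delta<1/4$, matches it over the whole range of $(n,V,r,\alpha)$. For fixed $V$ and $r>0$, the minimax rate is $n^{-1/2}$ at each level $\alpha<2r$ and $\ln n/n$ at each level $\alpha\ge2r$. Raising the level from $2r$ to $1/2$ gains at most a constant factor.

\subsection{Example}

Following \cite{ABL}, let $\G_m$, $1\le m\le p$, consist of the classifiers $I_{(a^Tx^{(m)}+b\ge0)}$, where $x^{(m)}=(x_1,\dots,x_m)$ collects the first $m$ covariates. Then $V_m=m+1$, and we may give $\G_m$ the weight $m$. For $\am\le1/2$, Theorem \ref{main} yields
\[
R^{\hat w}(\hat g)\le\inf_{m:\,R_m\le\am/2}\Big\{R^{\hat w}(\G_m)+C\,\frac{m\ln(e+nR_m/m)+\ln(1/\delta)}n\Big\}.
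\]
The remainder obtained for this family in \cite{ABL} has order $\sqrt{(m\ln n+\ln p)/n}$.

The lower bounds apply here too, since enlarging a class can only lower $R(\G)$ and $R^{\hat w}(\G)$. The second term of \eqref{rate} is proved for indicators of sets of at most $V$ points of $[0,1]$. On the curve $t\mapsto(t,\dots,t^m)$, the set $\{t_1,\dots,t_j\}$ with $j\le m/2$ is cut out by the half-space $-\prod_i(t-t_i)^2\ge0$. So the term $m\ln(e+nr/m)/n$ is necessary for $\G_m$ when $2\le m\le n$. The construction for the first term with $V=1$ needs only two shattered points. Thus the threshold $2r$ is exact for linear classifiers.

\section{Conclusions and perspectives}\label{s4}

A trimming that sees the labels removes all the errors of a classifier at level $R(g)$. A trimming learned from the sample, which sees only the covariates, makes that classifier nearly optimal at about twice this level. The resulting oracle inequality has a fast penalty for every distribution, and both the factor $2$ and the remaining logarithm are necessary.

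Our results concern statistical accuracy. Proposition \ref{finite} has moderate constants, but the passage to VC classes enumerates traces and inherits the large constant of \cite{MQZ}. An efficient version, for instance one based on a weighted risk minimization oracle, would be of interest. It is also natural to ask what happens at the critical level if $w$ may only take the values $0$ and $1$.

\section{Appendix}

\subsection{Technical lemmas}

We use the following known results. Here $\G$ is a class of VC dimension $d\ge1$ on an arbitrary space, and $y\ge1$.

\begin{itemize}
\item[(A)] \cite[Theorem 1]{MQZ}. There is a deterministic learner, not depending on $y$, whose output $h$ from $N$ observations satisfies, with probability at least $1-e^{-y}$,
\[
R(h)\le R(\G)+C\big(\sqrt{R(\G)(d+y)/N}+(d+y)/N\big).
\]
\item[(B)] The class has at most $(e+eM/d)^d$ traces on $M$ points (Sauer's lemma). For every probability and every $\eta>0$, each subset of $\G$ contains an $\eta$-net of itself, for the probability of disagreement, of log-cardinality at most $Cd\ln(e+1/\eta)$ \cite{Haussler}.
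\item[(C)] With probability at least $1-e^{-y}$, any two members of $\G$ that agree on $M\ge1$ i.i.d.\ points disagree with probability at most $C(d\ln(e+M/d)+y)/M$. This is the net theorem of \cite{BEHW} applied to the disagreement sets.
\end{itemize}

We also need an upper confidence bound. Let $\hat R$ be the empirical error of a fixed $g$ on $N$ observations, and let $\rho(g,y)$ be the largest $r\ge0$ with $r-\sqrt{2ry/N}-y/N\le\hat R$. By Bernstein's inequality, $|\hat R-R(g)|\le\sqrt{2R(g)y/N}+y/N$ with probability at least $1-2e^{-y}$. On that event,
\begin{equation}\label{ucb}
\max\{R(g),y/N\}\le\rho(g,y)\le R(g)+C\big(\sqrt{R(g)y/N}+y/N\big).
\end{equation}

The first lemma is the defensive forecasting argument of \cite{VTS,CKZV}, followed by a passage to population means. For $F\in[-1,1]$, let $E_F$ denote expectation over a sign $\zeta\in\{-1,1\}$ with mean $F$.

\begin{lemma}\label{forecast}
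Let $(X_t,Z_t)$, $t\le N$, be i.i.d.\ copies of $(X,Z)$, with $Z\in\{-1,1\}$. Let $\varphi_k(x,F,\zeta)$ be finitely many functions, continuous in $F$, such that for all $x$ and $F$,
\begin{equation}\label{test}
|\varphi_k|\le1/2,\qquad E_F(\varphi_k+2\varphi_k^2)\le0.
\end{equation}
Let $\pi_k>0$ have total at most one. There are functions $F_t:\mathbb R^p\to[-1,1]$, each computed from the first $t-1$ observations, such that for $z>0$, with probability at least $1-e^{-z}$,
\[
\sum_{t=1}^NP\varphi_k(X,F_t(X),Z)\le2\ln(1/\pi_k)+z\quad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Write $\varphi_{k,t}=\varphi_k(X_t,F_t(X_t),Z_t)$ and $W_{k,t}=\pi_k\prod_{s\le t}(1-\varphi_{k,s})^{-1}$. To define $F_t(x)$, consider
\[
\Phi(F,\zeta)=\sum_kW_{k,t-1}\Big(\frac1{1-\varphi_k(x,F,\zeta)}-1\Big).
\]
Since $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$, condition \eqref{test} gives $E_F\Phi(F,\zeta)\le0$. The closed sets $\{F:\Phi(F,1)\le0\}$ and $\{F:\Phi(F,-1)\le0\}$ therefore cover $[-1,1]$, and they contain $1$ and $-1$ respectively. By connectedness they meet. Let $F_t(x)$ be their smallest common point.

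With this choice $\sum_kW_{k,t}$ is nonincreasing in $t$. Thus $W_{k,N}\le1$, that is, $\prod_t(1-\varphi_{k,t})\ge\pi_k$. The conditional mean of $\varphi_{k,t}$ given the past is $b_{k,t}=P\varphi_k(X,F_t(X),Z)$. As $(1-b)e^b\le1$, the nonnegative variable $\prod_t(1-\varphi_{k,t})e^{b_{k,t}}$ has mean at most one. It exceeds $e^z/\pi_k$ with probability at most $\pi_ke^{-z}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{local}
Let $\G$ have VC dimension $d\ge1$, let $A\subset\{0,1\}\times\mathbb R^p$ be fixed, let $y\ge1$, and put $\kappa=y+d\ln(e+NP(A)/d)$. Given $N$ observations, with probability at least $1-3e^{-y}$, the class has at most $e^{C\kappa}$ traces on the observations lying in $A$, and any $f,f'\in\G$ with the same trace satisfy $P(A,\,f\ne f')\le C\kappa/N$.
\end{lemma}

\begin{proof}
Let $M$ be the number of observations in $A$. With probability at least $1-e^{-y}$ we have $M\le2NP(A)+Cy$, and then $d\ln(e+eM/d)\le C\kappa$. The first claim follows from (B). The second is trivial if $NP(A)\le8y$. Otherwise Chernoff's bound gives $M\ge NP(A)/2$ with probability at least $1-e^{-y}$. Conditionally on $M$, apply (C) to $P(\cdot\mid A)$, and multiply the result by $P(A)\le2M/N$.
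\end{proof}

The next lemma replaces a VC class by a weighted list. Listing all traces on the sample would cost $d\ln(N/d)$. We reduce this to $d\ln(e+Nb/d)$, where $b$ bounds the errors involved, by approximating a classifier only where it is correct. Running a learner once for each trace is an idea of \cite{HKLM}. Conditioning on the errors of an earlier classifier is borrowed from \cite{Simon,Hanneke}.

\begin{lemma}\label{list}
Let $\G$ have VC dimension $d\ge1$. Let $g$, $b>0$ and $y\ge1$ be given with $R(g)\le b$, and put $\kappa=y+d\ln(e+Nb/d)$. From $2N$ observations and $N$ coin tosses one can compute a weighted list $(\Hc,\pi)$ with the following property. With probability at least $1-7e^{-y}$, for every $f\in\G$ with $R(f)\le b$ there is $h\in\Hc$ such that
\[
\ln(1/\pi(h))\le C\kappa,\qquad P\big(h(X)\ne Y,\ f(X)=Y\big)\le C\kappa/N.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $B=\{g(X)\ne Y\}$ and $q=\min\{1,d/(Nb)\}$. Add to the covariate space a point $\star$ at which all members of $\G$ equal $0$. This does not change the VC dimension. Attach to each of the first $N$ observations a coin with success probability $q$.

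For $f\in\G$, modify these observations as follows. An observation in $B$ is kept if $f$ classifies it correctly. An observation outside $B$ is kept if its coin succeeds. All others are replaced by $(0,\star)$. Let $h_f$ be the output of the learner (A) on the modified sample, and set
\[
A_f=\{x\in\mathbb R^p:h_f(x)\ne g(x)\},\qquad\mathcal A=\{A_f:f\in\G\}.
\]
The set $A_f$ depends on $f$ only through its trace on the observations in $B$. By Lemma \ref{local}, $\ln|\mathcal A|\le C\kappa$ with probability at least $1-3e^{-y}$.

For each $A\in\mathcal A$, take those of the last $N$ observations whose covariate lies in $A$, and choose one representative $f'\in\G$ of each trace on them. Let $\Hc_A$ list the classifiers equal to such an $f'$ on $A$ and to $g$ elsewhere. Give each the weight $1/(|\mathcal A||\Hc_A|)$, and let $\Hc$ be the concatenation of these lists.

\emph{The first $N$ observations.} We may assume that $\G'=\{f\in\G:R(f)\le b\}$ is nonempty. By (B) for $P(\cdot\mid B)$, there is a nonrandom $\mathcal N\subset\G'$ with $\ln|\mathcal N|\le C\kappa$ such that every $f\in\G'$ has some $f_0\in\mathcal N$ with
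\begin{equation}\label{net}
P(B,\,f\ne f_0)\le d/N.
\end{equation}
If $P(B)=0$, one element suffices. For fixed $f_0\in\mathcal N$ the modified sample is i.i.d. Under its law, $f_0$ has error at most $qb\le d/N$. Apply (A) with $y+\ln|\mathcal N|$ in place of $y$. With probability at least $1-e^{-y}$, for all $f_0\in\mathcal N$,
\[
P(B,\,f_0=Y,\,h_{f_0}\ne Y)+qP(B^c,\,h_{f_0}\ne Y)\le C\kappa/N.
\]
On $B$, the rule $h_{f_0}$ errs exactly when $X\notin A_{f_0}$. On $B^c$, it errs exactly when $X\in A_{f_0}$. Therefore
\begin{equation}\label{cover}
P(B,\,f_0=Y,\,X\notin A_{f_0})\le\frac{C\kappa}N,\qquad P(X\in A_{f_0})\le b+\frac{C\kappa}{qN}.
\end{equation}
Since $\kappa\ge d$ and $1/q\le e+Nb/d$, the second bound implies
\[
d\ln\big(e+NP(X\in A_{f_0})/d\big)\le d\ln(C\kappa/d)+d\ln(e+Nb/d)\le C\kappa.
\]

\emph{The last $N$ observations.} Condition on the first $N$ observations and the coins. Apply Lemma \ref{local} to each event $\{X\in A_{f_0}\}$, $f_0\in\mathcal N$, with $y+\ln|\mathcal N|$ in place of $y$. With probability at least $1-3e^{-y}$, for all these sets $A$ we have $\ln|\Hc_A|\le C\kappa$, and each $f\in\G$ differs from its representative on a part of $A$ of probability at most $C\kappa/N$.

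Given $f\in\G'$, choose $f_0$ as in \eqref{net}, put $A=A_{f_0}$, and let $h\in\Hc_A$ correspond to the trace of $f$. Then $\ln(1/\pi(h))\le C\kappa$. By \eqref{net} and \eqref{cover},
\begin{align*}
P(h\ne Y,\,f=Y)&\le P(X\in A,\,h\ne f)+P(B,\,f\ne f_0)+P(B,\,f_0=Y,\,X\notin A)\\
&\le C\kappa/N.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs}

For a given $g$, put $Z=1-2\ell_g$. Then $PZ=1-2R(g)$ and, for every classifier $f$,
\begin{equation}\label{Z}
\ell_f-\ell_g=Z\,I_{(f\ne g)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{ideal}]
With $F=E(Z\mid X)$ we have $w_g=F_+$, so $\tau(w_g)\le1-PF=2R(g)$. By \eqref{Z}, both sides of the stated identity equal $P(F_+^2I_{(f\ne g)})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
Put $\lambda=\frac1{16}\sqrt{z/(N\rho)}\le\frac1{16}$, $a=(1-2\rho)_+$ and $D=F_+-a$. We apply Lemma \ref{forecast} to the functions
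\begin{align*}
\varphi_h&=-\tfrac12F_+\,\zeta\,I_{(h(x)\ne g(x))}\qquad(h\in\Hc),\\
\varphi'&=\lambda(\zeta-F)-8\lambda^2(1-F),\\
\varphi''&=\tfrac1{25}\big(\tfrac12D^2-D(\zeta-a)\big),
\end{align*}
with weights $\pi(h)/3$, $1/3$ and $1/3$. All are bounded by $1/2$ in absolute value. We check the second part of \eqref{test}.
\begin{itemize}
\item We have $E_F\varphi_h=-\frac12F_+^2I_{(h\ne g)}=-2E_F\varphi_h^2$.
\item We have $E_F\varphi'=-8\lambda^2(1-F)$ and
\[
E_F(\varphi')^2=\lambda^2(1-F^2)+64\lambda^4(1-F)^2\le\tfrac52\lambda^2(1-F).
\]
\item Since $a\ge0$, we have $D(F-a)\ge D^2$. So $E_F\varphi''\le-D^2/50$, while $|\varphi''|\le|D|/10$.
\end{itemize}
Define
\[
\bar w=\frac1N\sum_{t=1}^N(F_t)_+,
\]
and work on the event of the lemma, noting that $2\ln3\le z$. By \eqref{Z}, the bound for $\varphi_h$ gives \eqref{f2}.

Let $T=N^{-1}\sum_tP(1-F_t)$, so that $\tau(\bar w)\le T$. The bound for $\varphi'$ gives $\lambda(T-2R(g))-8\lambda^2T\le2z/N$. Hence
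\[
T\le(1+16\lambda)\Big(2\rho+\frac{2z}{\lambda N}\Big)\le2\rho+66\sqrt{\rho z/N},
\]
which proves \eqref{f1}.

The bound for $\varphi''$ and Jensen's inequality give
\[
P\big((\bar w-a)(Z-a)\big)\ge\tfrac12(P\bar w-a)^2-50z/N.
\]
The covariance of $\bar w(X)$ and $Z$ under $P$ is the left side minus $(P\bar w-a)(PZ-a)$. If $R(g)\le1/2$, then $0\le PZ-a\le2(\rho-R(g))$. Completing the square shows that the covariance is at least $-2(\rho-R(g))^2-50z/N$. If $R(g)>1/2$, then $a=0$ and $PZ<0$, so the covariance is at least $-50z/N$. Since $\ell_g=(1-Z)/2$, we obtain \eqref{f3}.
\end{proof}

In the next three proofs we assume $n\ge16$. For smaller $n$, take $\bar w=1$, $U=2$ and any $\hat g$, and enlarge $C$. The constructions use only the models with $V_m+x_m\le n$, of which there are finitely many. The other models have $\eps_m>1$, so \eqref{t2} and \eqref{pilot} below are trivial for them.

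\begin{proof}[Proof of Theorem \ref{fixed}]
Take four disjoint blocks of $N=\lfloor n/4\rfloor$ observations and put $z=3+\ln(1/\delta)$. From the first block compute
\[
\rho=\rho(g,z),\qquad U=2\rho+66\sqrt{\rho z/N},\qquad b=U+\rho\le69\rho.
\]
From the next two blocks compute, for each $m$, the list $(\Hc_m,\pi_m)$ of Lemma \ref{list} with $y=z+x_m$. Concatenate these lists, with weights $e^{-x_m}\pi_m(h)$. Obtain $\bar w$ by applying Proposition \ref{finite} to the last block. By successive conditioning, \eqref{ucb} and the conclusions of the lemma and the proposition all hold with probability at least $1-10e^{-z}\ge1-\delta$.

Now \eqref{t1} follows from \eqref{f1} and \eqref{ucb}. Inequality \eqref{t3} follows from \eqref{f3} and \eqref{ucb} if $\eps_*\le1$, and is trivial otherwise.

To prove \eqref{t2}, take $f\in\G_m$. If $R(f)>b$, then
\[
P(\bar w\ell_f)\ge R(f)-\tau(\bar w)>\rho\ge P(\bar w\ell_g),
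\]
and there is nothing to prove. Otherwise let $h\in\Hc_m$ be provided by Lemma \ref{list}. By \eqref{f2},
\begin{align*}
P\big(\bar w(\ell_g-\ell_f)\big)&\le P\big(\bar w(\ell_g-\ell_h)\big)+P(h\ne Y,\,f=Y)\\
&\le\frac CN\Big(z+x_m+V_m\ln\Big(e+\frac{Nb}{V_m}\Big)\Big)\le C\Delta_m(b).
\end{align*}
For $K\ge1$, the inequality $\ln(1+K(u+v))\le K\ln(1+u)+Kv$ gives
\begin{equation}\label{Delta}
\Delta_m\big(K(r+\eps_m)\big)\le(K+1)\Delta_m(r).
\end{equation}
Since $b\le C(R(g)+\eps_m)$, this proves \eqref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $s_m=\sqrt{R_m\eps_m}+\eps_m$ and $z=3+\ln(1/\delta)$. Run the learner (A) for each $\G_m$ on the first quarter of the sample, obtaining $g_m$. On the second quarter, select $\hat m$ to minimize $\rho(g_m,z+x_m)$, and set $\hat g=g_{\hat m}$. With probability at least $1-3e^{-z}\ge1-\delta/2$, every $g_m$ satisfies both $R(g_m)\le R_m+Cs_m$ and \eqref{ucb}. Then, for all $m$,
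\begin{equation}\label{pilot}
R(\hat g)\le R_m+Cs_m,
\end{equation}
because $R(\hat g)\le\rho(g_{\hat m},z+x_{\hat m})\le\rho(g_m,z+x_m)$.

Apply Theorem \ref{fixed} to $\hat g$ on the remaining half of the sample, with $\delta/2$ in place of $\delta$. Define
\[
\hat\alpha=\min\{\am,U\},\qquad\nu=1-\hat\alpha/U,\qquad\hat w=\nu+(1-\nu)\bar w.
\]
We have $\tau(\hat w)=(1-\nu)\tau(\bar w)\le\hat\alpha$, so $P\hat w\ge1-\am$. By \eqref{t1} and \eqref{pilot}, $U\le2R_m+C_1s_m$ for all $m$, with $C_1$ universal. This proves \eqref{level}. Inequality \eqref{t3} is linear in the trimming function and also holds for the constant $1$. It thus holds for $\hat w$, which gives \eqref{harm}.

For $f\in\G_m$, inequalities \eqref{t2}, \eqref{Delta} and \eqref{pilot} give
\[
P\big(\hat w(\ell_{\hat g}-\ell_f)\big)\le C\nu s_m+C\Delta_m(R_m).
\]
If $R_m\le\eps_m$, then $\nu s_m\le2\eps_m$. Otherwise $s_m\le2\sqrt{R_m\eps_m}$ and
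\[
\nu\le\frac{(2R_m+C_1s_m-\am)_+}{2R_m+C_1s_m}\le\Big(1-\frac{\am}{2R_m}\Big)_++\frac{C_1s_m}{2R_m},
\]
whence
\[
\nu s_m\le2\Big(1-\frac{\am}{2R_m}\Big)_+\sqrt{R_m\eps_m}+2C_1\eps_m.
\]
Dividing by $P\hat w$ and taking the infimum over $f$ and $m$ proves \eqref{oracle}.

It remains to prove \eqref{new}. If $\hat\alpha=U$, then $\hat\alpha\ge R(\hat g)$ and $R_{\hat\alpha}(\hat g)=0$. Otherwise $\hat\alpha=\am$. For $\alpha\le\am$, \eqref{Ra} and \eqref{pilot} then give
\[
R_{\hat\alpha}(\hat g)\le R_\alpha(\hat g)\le\frac{(R_m+Cs_m-\alpha)_+}{1-\alpha}.
\]
If $\alpha<3R_m/2$, the numerator is at most $(R_m-\alpha)_++Cs_m$, and $1-\alpha/(2R_m)\ge1/4$. If $\alpha\ge3R_m/2$, it is at most $(Cs_m-R_m/2)_+\le C\eps_m$. Both cases yield \eqref{new}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{proper}]
In the preceding proof, let $g_m$ minimize the empirical error over $\G_m$. The relative deviation bound of Vapnik and Chervonenkis \cite[Section 5.1]{BBL} states that this minimizer satisfies the inequality in (A) with $d\ln(N+1)$ in place of $d$. So \eqref{pilot} holds with the new $\eps_m$, and the rest of the proof is unchanged.
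\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We treat the two terms of \eqref{rate} separately and use the class attached to the larger one. Since $P\hat w\le1$, it suffices to bound $P(\hat w(\ell_{\hat g}-\ell_f))$ from below for some $f\in\G$. In both parts $P$ is drawn at random, and averaging then provides a fixed $P$.

\medskip
\emph{The first term.} Assume $\nu:=1-\alpha/(2r)>0$, and define $\theta>0$ by $t:=2rn\theta^2=V/1000$. If $\theta>\nu$, the first term is smaller than $V/n$, hence smaller than the second. So assume $\theta\le\nu$.

Identify $\mathbb F_2^V$ with a subset of $\mathbb R^p$. Let $\G$ consist of the parities $f_\omega(x)=\omega\cdot x$, $\omega\in\mathbb F_2^V$, extended by zero. Its VC dimension is $V$. Under $P_\omega$, let $(Y,X)=(0,0)$ with probability $1-2r$. Otherwise let $X$ be uniform on the nonzero vectors, and let $Y=f_\omega(X)$ with probability $(1+\theta)/2$. Then $R(\G)\le r$. We draw $\omega$ uniformly.

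Let $E_*$ denote expectation when $\theta$ is replaced by $0$, and put $\chi_\omega(x)=(-1)^{\omega\cdot x}$. The likelihood ratio of the sample and its Fourier transform are
\[
L_\omega=\prod_{i=1}^n\big(1+\theta I_{(X_i\ne0)}(-1)^{Y_i}\chi_\omega(X_i)\big),\qquad\tilde L(x)=2^{-V}\sum_\omega L_\omega\chi_\omega(x).
\]
The sum $\sum_x\tilde L(x)^4$ is the average of $L_{\omega_1}L_{\omega_2}L_{\omega_3}L_{\omega_4}$ over the quadruples with sum zero. A nontrivial character has negative mean over the nonzero vectors, and odd powers of $(-1)^{Y_i}$ average to zero there. So for such a quadruple,
\[
E_*\prod_{j=1}^4L_{\omega_j}\le\big(1+2r(J\theta^2+\theta^4)\big)^n\le e^{tJ+t\theta^2},
\]
where $J\le6$ counts the pairs $i<j$ with $\omega_i=\omega_j$. The fraction of quadruples with $J>0$ is at most $3\cdot2^{-V}$. Also $E_*\tilde L(0)^4\ge1$ by Jensen's inequality. Hence
\[
S:=E_*\sum_{x\ne0}\tilde L(x)^4\le e^{t\theta^2}\big(1+3\cdot2^{-V}(e^{6t}-1)\big)-1\le t\theta^2e^t+18t\,2^{-V}e^{7t}.
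\]

The level $\tau(\hat w)$ is the same under every $P_\omega$. If it is at most $\alpha$, the average of $\hat w$ over the nonzero vectors is at least $\nu$, and we let $q$ be the probability on these vectors proportional to $\hat w$. Otherwise we let $q$ be uniform on them. In both cases $q(x)\le\bar q:=\min\{1,2^{1-V}/\nu\}$. Since $\theta^2\le\nu$ and $t=V/1000$,
\[
\bar qS\le20t\,2^{-V}e^{7t}\le1/81.
\]
Let $D=q(\hat g\ne f_\omega)$. A change of measure and Jensen's inequality give
\[
E(1-2D)=E_*\sum_{x\ne0}q(x)(-1)^{\hat g(x)}\tilde L(x)\le(\bar qS)^{1/4}\le1/3.
\]
Thus $ED\ge1/3$. As $D\le1$, we have $D\ge1/9$ with probability at least $1/4$. On that event, either $\tau(\hat w)>\alpha$ or
\[
P_\omega\big(\hat w(\ell_{\hat g}-\ell_{f_\omega})\big)\ge2r\theta\nu D\ge c\,\nu\sqrt{rV/n}.
\]

\medskip
\emph{The second term.} Identify $[0,1]$ with a segment of $\mathbb R^p$, and let $\G$ consist of the indicators of its subsets with at most $V$ points. Divide $[0,1]$ into $V$ equal intervals. In each, place $M$ atoms of mass $\mu=k/n$ at independent uniform positions. Independently, declare each atom \emph{positive} with probability $\gamma$, and a \emph{decoy} otherwise. The label is always $1$ at a positive atom, and is $1$ with probability $1/4$ at a decoy. The remaining mass $1-\beta$, where $\beta=VM\mu$, is uniform on $[0,1]$ and has label $0$.

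The idea is that some positive atoms are never sampled and so cannot be trimmed selectively. The decoys prevent the procedure from compensating on the positive atoms that it does see.

If $nr/V\ge e^{53}$, choose
\[
k=\Big\lfloor\frac{\ln(nr/V)}{53}\Big\rfloor,\qquad M=\lceil e^{45k}\rceil,\qquad\gamma=e^{-36k},\qquad L=20k.
\]
Then $R(\G)\le\beta\le re^{-7k}$. Otherwise choose $k=1/2000$, $M=\gamma=1$ and $L=0$, so that $R(\G)=0$. In both cases $k\ge c\ln(e+nr/V)$.

Let $\eta=10^{-3}$, let $K$ be binomial with parameters $n$ and $\mu$, and put $u=(1-\mu)^n$. In both cases,
\begin{equation}\label{par}
\beta\le\eta,\quad\frac{1-\gamma u}{M\gamma u}\le\eta,\quad M\gamma\Pr(K>L)\le\eta,\quad4^j\gamma\le\eta\ \text{ for }1\le j\le L.
\end{equation}
In the first case this follows from $u\ge e^{-2k}$ and $\Pr(K>L)\le Ee^{K-L}\le e^{-18k}$. In the second it follows from $1-u\le k$.

Let $\mathcal S$ be the $\sigma$-field generated by the sample, the randomization of the procedure, and the index of the atom, if any, that produced each observation. Given $\mathcal S$, an atom observed $j$ times is positive with probability at most $\gamma/(\gamma+(1-\gamma)4^{-j})\le4^j\gamma$. The positions of the unobserved atoms remain uniform on their intervals and independent of the types.

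In the $i$th interval, let $a_i$ be the position of the unobserved positive atom of smallest index. If there is none, call the interval \emph{deficient} and let $a_i$ be an auxiliary uniform point of it. Let $f\in\G$ be the indicator of the $a_i$ from the intervals that are not deficient. With $v=\hat w\hat g$, comparing $\hat g$ and $f$ with the zero classifier gives
\begin{equation}\label{dec}
P\big(\hat w(\ell_{\hat g}-\ell_f)\big)=\mu\sum_{i\text{ not deficient}}\hat w(a_i)+(1-\beta)\int_0^1v+\frac\mu2\sum_{a\text{ decoy}}v(a)-\mu\sum_{a\text{ positive}}v(a).
\end{equation}
Consider four events. Their failure probabilities are bounded by Markov's inequality and \eqref{par}.
\begin{enumerate}
\item At most $V/16$ intervals are deficient. The indicators that the atoms are positive and unobserved have mean $\gamma u$, and their covariances are nonpositive because $(1-2\mu)^n\le u^2$. By Chebyshev's inequality, an interval is deficient with probability at most $\eta$. So the event fails with probability at most $16\eta$.
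\item At most $V/16$ positive atoms are observed more than $L$ times. This fails with probability at most $16\eta$.
\item Among the atoms observed between $1$ and $L$ times, the positive ones carry at most a third of $\sum v(a)$. Given $\mathcal S$, this fails with probability at most $3\eta$.
\item We have $\mu\sum_{a\text{ unobserved}}v(a)\le\frac12\int v$. Given $\mathcal S$, the left side has mean at most $\beta\int v$. So this fails with probability at most $2\eta$.
\end{enumerate}
By events 2, 3 and 4, the last three terms of \eqref{dec} sum to at least $-\mu V/16$. Adding event 1, we see that \eqref{dec} is at least $\mu\sum_{i=1}^V\hat w(a_i)-\mu V/8$.

If $\int\hat w<0.49$, then $P\hat w<0.49+\beta<1/2$ and so $\tau(\hat w)>\alpha$. If $\int\hat w\ge0.49$, then $V^{-1}\sum_i\hat w(a_i)\in[0,1]$ has conditional mean at least $0.49$ given $\mathcal S$. It is then at least $1/4$ with conditional probability at least $0.32$. Hence, with probability at least $0.32-37\eta>1/4$, either $\tau(\hat w)>\alpha$ or
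\[
P\big(\hat w(\ell_{\hat g}-\ell_f)\big)\ge\frac{\mu V}8=\frac{kV}{8n}\ge c\,\frac Vn\ln\Big(e+\frac{nr}V\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABL} M. Agull\'o Antol\'in, E. del Barrio and J.-M. Loubes. A data driven trimming procedure for robust classification. arXiv:1701.05065, 2017.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{BZ} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.
\bibitem{CDV} S. Casacuberta, C. Dwork and S. Vadhan. Complexity-theoretic implications of multicalibration. \emph{STOC}, 2024.
\bibitem{CKZV} A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. \emph{Theoret. Comput. Sci.} 411, 2010.
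\bibitem{Chow} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory} 16, 1970.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{EW} R. El-Yaniv and Y. Wiener. Agnostic selective classification. \emph{NIPS}, 2011.
\bibitem{GE} R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
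\bibitem{Hol} T. Holenstein. Key agreement from weak bit agreement. \emph{STOC}, 2005.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
\bibitem{Jiang} Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.
\bibitem{MN} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem{MQZ} M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{NZ} G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. arXiv:2001.10623, 2020.
\bibitem{Simon} H. U. Simon. An almost optimal PAC algorithm. \emph{COLT}, 2015.
\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{Zhang} Y. Zhang et al. Reweighting improves conditional risk bounds. arXiv preprint, 2025.
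\end{thebibliography}

\end{document}
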